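# Continuous Resilient Multi-Dimensional Consensus: Exact Network Conditions and an Exponential Robustness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies resilient consensus in $\mathbb R^d$, $d\ge2$, where the benign agents of a synchronous directed network must agree without ever leaving the convex hull of their initial states. Under $F$-local Byzantine attacks, $((d+1)F+1)$-robustness is known to suffice. We determine how far this guarantee extends to deterministic algorithms whose states and messages depend continuously on their data. The exact robustness threshold becomes $(2^{d-1}+1)F+1$. It is attained by a memoryless Lipschitz update, and the lower bound allows unlimited memory and knowledge of the topology. For every digraph, under $F$-local or $F$-total attacks, we also give two necessary and sufficient conditions. One concerns continuous, memoryless, time-invariant algorithms. The other concerns continuous algorithms with memory whose consensus value is continuous as well. Finally, for every $D\ge 2$ we exhibit a network on which consensus under $F$-total attacks is solvable in $\mathbb R^D$, although no continuous algorithm solves it in the plane. Our algorithms establish solvability and are not claimed to be computationally efficient.

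## 1 Introduction

Resilient consensus asks a group of agents to agree on a trustworthy value although some of them send false data. For scalar states the problem is well understood. Discarding extreme values works on complete networks [2] and on robust ones [3]. Exact conditions on the digraph are known both for memoryless algorithms [4] and for arbitrary ones [5,6].

For vector states, the agreement should lie in the convex hull of the benign initial states. Complete networks are treated in [7,8]. For memoryless algorithms on digraphs, Vaidya [9] gives a necessary condition and a sufficient one, which differ when $d\ge2$. Yan, Li, Mo and Wen [1] let each agent move toward an auxiliary point built from $2d$ points of its "safe kernel". They obtain consensus under $F$-local attacks on every $((d+1)F+1)$-robust network. Later works reduce the cost of finding safe points [10] and improve the convergence rate on complete networks [11].

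In [1], the kernel points may be chosen arbitrarily from certain polytopes. One would like to use this freedom to make the update continuous, so that nearly equal data cause nearly equal motions. The scalar algorithm of [2] has this property. This paper shows that in dimension $d\ge3$, no continuous algorithm of any form has the guarantee of [1], and it determines what is needed instead.

Throughout, algorithms are deterministic, communication is synchronous, $d\ge2$, $F\ge1$, and validity is exact ($\delta=0$ in the terminology of [1]). The contributions are as follows.

1) We characterize the digraphs that admit a continuous algorithm with a continuous consensus value, allowing arbitrary memory and messages (Theorem 1).

2) We characterize the digraphs that admit a continuous, memoryless, time-invariant algorithm (Theorem 2). In the plane and under $F$-total attacks, the condition is exactly Vaidya's sufficient condition.

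3) Under $F$-local attacks, continuous algorithms exist on all $r$-robust networks if and only if $r\ge(2^{d-1}+1)F+1$ (Theorem 3).

4) On a given network, continuity can cost more than any prescribed increase of the dimension. Under $F$-total attacks, some networks support consensus in $\mathbb R^D$, with $D$ as large as desired, but no continuous consensus in $\mathbb R^2$ (Theorem 4).

The main external tool is the finiteness theorem of Fefferman and Shvartsman [12]. Its sharp constant $2^d$ (see also [13]) is the origin of the exponential factor. Our impossibility proofs combine a perturbation argument with the covering technique of Fischer, Lynch and Merritt [14].

Sections 2 and 3 give the preliminaries and the problem. Section 4 treats general algorithms, and Section 5 treats memoryless ones and the robustness threshold. Section 6 presents the example and Section 7 concludes. The longer proofs are in the appendices.

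## 2 Preliminaries

### 2.1 Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $N\ge2$ agents and no self-loops. Agent $i$ *hears* its in-neighbors, which form the set $\mathcal N_i^+$.

A *walk* follows the direction of information flow and may repeat agents, whereas a *path* does not repeat them. A single agent is a walk of length zero. If $q$ starts where $p$ ends, $pq$ denotes their concatenation. A walk *avoids* $U$ if none of its agents is in $U$.

**Definition 1** ([3]). $\mathcal G$ is *$r$-robust* if, of any two disjoint nonempty sets of agents, at least one contains an agent with $r$ or more in-neighbors outside that set.

A nonempty set $A\subset\mathcal V\setminus U$ is *closed modulo $U$* if all in-neighbors of its agents lie in $A\cup U$.

### 2.2 Attack model

The agents in an unknown set $\mathcal F\subsetneq\mathcal V$ are faulty, and the others are benign. Faulty agents are Byzantine, so they may send arbitrary and different messages to different neighbors. As in [1], two models are considered:

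1. *$F$-total:* $|\mathcal F|\le F$.
2. *$F$-local:* $|\mathcal F\cap\mathcal N_i^+|\le F$ for every $i\in\mathcal V$.

We write $\mathcal T$ for the family of admissible faulty sets. In both models, it is closed under taking subsets and contains every proper subset of $\mathcal V$ with at most $F$ agents.

### 2.3 Notations

The vectors $e_1,\dots,e_d$ form the standard basis, $x_\ell$ is the $\ell$-th entry of $x$, and $\|\cdot\|$ is the Euclidean norm. The distance between two lists of points is $\max_j\|p_j-p'_j\|$. The safe kernel of a list $P=(p_j)$ is
$$\Psi(P,F)=\bigcap_{|S|\le F}\operatorname{Conv}\{p_j:j\notin S\}.$$
For a binary string $\tau$ of length at most $d$, possibly empty, $I_\tau$ is the set of strings in $\{0,1\}^d$ that begin with $\tau$.

A *selection* of a set-valued map $\Gamma$ is a map $f$ with $f(\mu)\in\Gamma(\mu)$ for all $\mu$.

**Finiteness Theorem** ([12, Theorem 1.2]). *Let $\Gamma$ map a pseudometric space to nonempty compact convex subsets of $\mathbb R^n$. If its restriction to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection, then $\Gamma$ has a $\gamma_n\lambda$-Lipschitz selection, where $\gamma_n$ depends only on $n$.*

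## 3 Problem Formulation

Agent $i$ starts from $x^i(0)\in\mathbb R^d$. At each step it sends a real vector to each out-neighbor, of a dimension prescribed for that edge and step. The messages and the state $x^i(k)$ of a benign agent are functions of its *history*, namely its initial state and the messages received so far. These functions may depend on $i$, $k$ and $\mathcal G$.

An *execution* is specified by $\mathcal F$, the benign initial states and the faulty messages. Let $\Xi(k)$ be the convex hull of the benign states at time $k$.

**Definition 2.** An algorithm achieves *resilient consensus* if every execution with $\mathcal F\in\mathcal T$ satisfies:

1. *Agreement:* the benign states converge to a common value $\bar x$.
2. *Validity:* the benign states lie in $\Xi(0)$ at all times.

**Definition 3.** An algorithm is:

1. *continuous* if all the functions that define it are continuous;
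2. *strongly continuous* if, in addition, for each fixed $\mathcal F$ the value $\bar x$ is continuous under entrywise convergence of the initial states and faulty messages;
3. *memoryless* if agents send only their states, and $x^i(k+1)$ is a time-invariant function of $x^i(k)$ and the values received at time $k$.

A continuous algorithm with a uniform bound $\|x^i(k)-\bar x\|\le C\rho^k\operatorname{diam}\Xi(0)$, $\rho<1$, is strongly continuous, since $\bar x$ is then a locally uniform limit of continuous functions.

**Remark 1.** Continuity cannot be strengthened to differentiability on any network. Take $x^j(0)=t_je_1$ with distinct $t_j$, and regard $g=x^i(k)$ in the fault-free execution as a function of the initial states. Moving a single agent $j\ne i$ along $e_2$ leaves $g_2=0$, because $j$ might be faulty. If $g$ is differentiable, $g_2$ therefore has derivative zero along the tilt $x^j(0)=t_je_1+\epsilon(t_j-t_i)e_2$. Validity gives $g_2=\epsilon(g_1-t_i)$ along this tilt. Hence $g_1=t_i$ at $\epsilon=0$, and no agent ever moves.

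## 4 Necessary and Sufficient Conditions for General Algorithms

The first condition is the 3-reach condition of scalar consensus [5,6], written for the family $\mathcal T$.

**G1 (Reach).** For all $T_0,T_1,T_2\in\mathcal T$, every set closed modulo $T_0\cup T_1$ meets every set closed modulo $T_0\cup T_2$.

**Lemma 1.** *Assume G1 and let $T,T'\in\mathcal T$.*

1. *There is a smallest set $S(T,T')$ closed modulo $T\cup T'$.*
2. *Each of its agents has a path avoiding $T\cup T'$ to every agent outside $T\cup T'$.*
3. *If $T''\subset T$, then $S(T,T')\subset S(T'',T')$.*

*Proof.* If $T\cup T'=\mathcal V$, then $\mathcal V\setminus T$ and $\mathcal V\setminus T'$ violate G1 with $T_0=\varnothing$. So $\mathcal V\setminus(T\cup T')$ is closed modulo $T\cup T'$. Any two such closed sets meet by G1, and their intersection is closed. This proves 1.

The agents having a path to a given agent that avoids $T\cup T'$ form a closed set, which proves 2. Finally, $S(T,T')\cap S(T'',T')$ is nonempty by G1 and closed modulo $T\cup T'$, which proves 3. ∎

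We write $S(T)=S(T,\varnothing)=S(T,T)$.

**Definition 4.** Assume G1. For a list $(T_a)_{a\in I}$ in $\mathcal T$, let $W_{ab}=W_{ba}$, $a,b\in I$, be the smallest sets of agents such that:

- (W1) $S(T_a,T_b)\subset W_{ab}$;
- (W2) $W_{ab}\cap W_{bc}\subset W_{ac}$;
- (W3) $\mathcal N_v^+\setminus(T_a\cup T_b)\subset W_{ab}$ for every $v\in W_{ab}$.

The agents in $W(I)=\bigcap_{a,b\in I}W_{ab}$ are the *witnesses* of the list.

The sets $S(T_a)\cap S(T_b)$ satisfy these rules. Hence $W_{ab}\subset S(T_a)\cap S(T_b)$ and $W_{aa}=S(T_a)$. For a sublist $I'\subset I$, the set $W(I')$ is computed from that sublist alone. Passing to a sublist can only shrink each $W_{ab}$.

Intuitively, $T_a$ is a hypothesis about who is faulty, and $W_{ab}$ contains the agents on whose history two competing hypotheses must agree.

**G2 (Witness).** For every list $(T_a)_{a\in\{0,1\}^d}$ in $\mathcal T$,
$$\bigcap_{|\tau|\le d}W(I_\tau)\ne\varnothing .$$

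Thus the $2^d$ hypotheses are the leaves of a binary tree, and a single agent must be a witness for every subtree.

**Theorem 1.** *Under either attack model, a strongly continuous algorithm achieving resilient consensus on $\mathcal G$ exists if and only if G1 and G2 hold. In that case Algorithm 1 is such an algorithm, and it converges exponentially in every execution.*

The proof is in Appendix A, which also constructs the Lipschitz map $f$ used below. A *$T$-route* is a walk whose agents, except possibly the last, lie outside $T$. Put $K=4^dN$.

> **Algorithm 1** (benign agent $i$)
>
> 1. For $K+2N$ steps, keep the state fixed and relay the initial states along all walks. For a walk $p$ ending at a benign agent, $z(p)$ is the value that reaches it along $p$. In particular, $z(i)=x^i(0)$.
> 2. For each $T\in\mathcal T$ and each walk $p$ of length at most $K$ that ends in $S(T)$, form
> $$Z_i^T(p)=\{z(pq): q\text{ is a }T\text{-route to }i\text{ of length at most }2N\}.$$
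> Let $y_i^T(p)$ be the member given by a fixed shortest route. Let $\eta_i(T)$ be the largest $\ell_\infty$-diameter of the sets $Z_i^T(p)$.
> 3. Let $\xi^i$ list the lower and upper corners $y_i^T(v)\mp3\eta_i(T)\mathbf 1$, for all $T\in\mathcal T$ and $v\in S(T)$.
> 4. Repeat the following epoch of $N$ steps, separately for each scalar entry of $\xi^i$. Relay the current values along all walks. For each $T\in\mathcal T$ with $i\notin T$, form the smallest interval containing the values received along walks that avoid $T$, including the agent's own value. Move to the midpoint of the intersection of these intervals.
> 5. After each epoch, set the state to $f(\xi^i)$.

The routes in Step 2 exist because $S(T)\subset S(T\setminus\{i\})$. The number $\eta_i(T)$ measures the evidence against hypothesis $T$. It replaces a yes-or-no consistency test, which would be discontinuous.

## 5 A Memoryless Algorithm and the Robustness Threshold

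Let $s=2^{d-1}$ and $m=sF+1$. The next lemma shows that an agent cannot move continuously and safely toward fewer than $m$ neighbors, even if they all lie in the same direction.

**Lemma 2.** *Let $n\le sF$, and let $g:(\mathbb R^d)^n\to\mathbb R^d$ be continuous with*
$$g(Z)\in\operatorname{Conv}(\{0\}\cup\{z_j:j\notin S\})\quad\text{for all }Z\text{ and all }|S|\le F.\tag{1}$$
*Then $g(Z)=0$ whenever all $z_j$ lie on one ray from the origin.*

*Proof.* Take the ray along $e_1$ and suppose $g(Z)\ne0$. For $\ell=1,\dots,d$, we construct a list $Z$ in $\mathbb R^\ell\times\{0\}$ and a linear function $\psi$ of the first $\ell$ entries such that $\psi(g(Z))>0$, while $\psi(z_j)>0$ for at most $2^{d-\ell}F$ indices. For $\ell=1$, take $\psi(x)=x_1$.

Given $\ell<d$, split these indices into two groups of size at most $2^{d-\ell-1}F$. Add $\epsilon\psi(z_j)e_{\ell+1}$ to the points of the first group and subtract it from those of the second. By continuity, $\psi(g(Z))>0$ still holds for some $\epsilon>0$. Each of the functions $\psi(x)\pm x_{\ell+1}/\epsilon$ is positive on the points of one group only. At least one of them is positive at $g(Z)$, and we take it as the new $\psi$.

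For $\ell=d$, the set $S=\{j:\psi(z_j)>0\}$ contradicts (1). ∎

With $m$ neighbors in an open half-space, a safe direction can be chosen in a Lipschitz manner, because directions form a space of dimension $d-1$. This is a direct consequence of [12].

**Lemma 3.** *For every hyperplane $H\subset\mathbb R^d$, there is a $\gamma_{d-1}$-Lipschitz map $\varphi:H^m\to H$ with $\varphi(P)\in\Psi(P,F)$.*

*Proof.* Give the pairs $(P,S)$, $|S|\le F$, the distance between their lists, and let $\Gamma(P,S)=\operatorname{Conv}\{p_j:j\notin S\}$. For any $2^{d-1}$ pairs, some index $j$ lies in none of their sets $S$, so $p_j$ is a 1-Lipschitz selection on them. The Finiteness Theorem gives a Lipschitz selection on all pairs. It does not depend on $S$, since pairs with the same list are at distance zero. ∎

Write $\varphi_u$ for this map on the hyperplane $\{x:u^Tx=1\}$.

> **Algorithm 2** (benign agent $i$ at time $k$)
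>
> 1. Subtract $x^i(k)$ from each received value to obtain the offsets $z_j$, $j\in\mathcal N_i^+$.
> 2. For each $u\in\{\pm e_1,\dots,\pm e_d\}$ and each $J\subset\mathcal N_i^+$ with $|J|=m$, let $h=\min_{j\in J}u^Tz_j$ and $R=\max_{j\in J}\|z_j\|$. Set $g_{u,J}=0$ if $h\le0$, and otherwise
> $$g_{u,J}=\frac{h^3}{R^2}\,\varphi_u\Big(\big(z_j/u^Tz_j\big)_{j\in J}\Big).\tag{2}$$
> 3. Let the auxiliary point $\tilde x^i(k)$ be the average of all points $x^i(k)+g_{u,J}$, or $x^i(k)$ if $|\mathcal N_i^+|<m$.
> 4. Set $x^i(k+1)=(x^i(k)+\tilde x^i(k))/2$ and transmit it.

### 5.1 Performance analysis

**G3 (Expansion).** For every $T\in\mathcal T$ and all disjoint nonempty $\mathcal V_1,\mathcal V_2\subset\mathcal V\setminus T$, there are $c\in\{1,2\}$ and an agent in $\mathcal V_c$ with more than $2^{d-1}F$ in-neighbors outside $\mathcal V_c\cup T$.

**Theorem 2.** *Under either attack model, a continuous memoryless algorithm achieving resilient consensus on $\mathcal G$ exists if and only if G3 holds. In that case Algorithm 2 achieves it at an exponential rate depending only on $N$ and $d$. Its update is Lipschitz with a constant depending only on $d$.*

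The proof is in Appendix B. When robustness is the only assumption on the network, memory and longer messages bring no advantage.

**Theorem 3.** *Consider the $F$-local attack model.*

1. *Algorithm 2 achieves resilient consensus on every $((2^{d-1}+1)F+1)$-robust network.*
2. *There is a $(2^{d-1}+1)F$-robust network on which no continuous algorithm achieves resilient consensus.*

The proof is in Appendix C. Part 2 assumes neither strong continuity nor any convergence rate.

### 5.2 Comparisons with existing works

The robustness requirements under $F$-local attacks compare as follows.

| Dimension $d$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| Sufficient in [1] | $3F+1$ | $4F+1$ | $5F+1$ | $11F+1$ |
| Exact for continuous algorithms | $3F+1$ | $5F+1$ | $9F+1$ | $513F+1$ |

In the plane, the $F$-local result of [1] can thus be strengthened to a Lipschitz update without extra robustness. For $d\ge3$ it cannot be strengthened to any continuous algorithm.

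Under $F$-total attacks, G3 is Condition SC of [9] with $dF$ replaced by $2^{d-1}F$. The two coincide for $d=2$. We do not address the gap in [9] for discontinuous algorithms.

**Remark 2.** The auxiliary point in [1] is the center of the bounding box of $2d$ kernel points. For $d\ge3$, such a center can lie outside the convex hull, as the points $e_1,e_2,e_3$ show (see [15]). The $F$-local argument of [1] goes through, with different constants, if the average of the $2d$ points is used. Our comparison refers to that version.

## 6 An Example with Two Cliques

The following network is a variant of the two-clique network of [5]. Let $A$ and $B$ be complete digraphs with $(D+3)F+1$ agents each. Add $2F$ edges from $A$ to $B$ and $2F$ edges from $B$ to $A$, so that no two added edges share an endpoint.

**Theorem 4.** *Let $D\ge2$ and consider the $F$-total attack model. On this network, resilient consensus is achievable in $\mathbb R^D$, but no continuous algorithm achieves it in $\mathbb R^2$.*

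*Proof.* A complete network with at least $\max\{3F+1,(D+1)F+1\}$ agents supports Byzantine broadcast [16]. It also supports exact agreement, in finite time, on a point in the hull of its benign inputs [8]. Let each clique first agree on such a point.

Next, $A$ sends its value over its $2F$ outgoing edges, and the receivers broadcast what they get within $B$. The agents of $B$ adopt a value that occurs at least $F+1$ times, and otherwise keep their own. Any adopted value is that of $A$. Afterwards, $B$ sends its current value to $A$ in the same way.

If $B$ adopted a value, both cliques end with the value of $A$. Otherwise all $F$ faulty agents lie on edges from $A$ to $B$, so the second transfer succeeds. This proves the first claim.

Now suppose a continuous algorithm works in $\mathbb R^2$. Split the $2F$ agents of $B$ that are heard by $A$ into sets $T_1,T_2$ of size $F$. Run the algorithm on $A$, with initial states $0$, together with two copies $B_1,B_2$ of $B$, with initial states $z_1$ and $z_2$. Both copies hear $A$. The clique $A$ hears $T_2$ from $B_1$ and $T_1$ from $B_2$.

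For $c=1,2$, the agents of $A\cup B_c$ perform an execution with faulty set $T_c$. Hence every state in $A$ lies in both segments $[0,z_1]$ and $[0,z_2]$. It equals $0$ when $z_1,z_2$ are linearly independent, and by continuity also when $z_1=z_2=e_1$.

The last case is the fault-free execution with $A$ starting at $0$ and $B$ at $e_1$. By symmetry, $B$ never moves in this execution either, contradicting agreement. ∎

## 7 Conclusion

This paper has determined which networks support continuous resilient consensus, for memoryless algorithms and for strongly continuous algorithms with memory. Under $F$-local attacks, continuity raises the required robustness from linear to exponential in the dimension. The lower bounds rely on exact validity, and we make no claim for $\delta>0$. Efficient computation of the maps $f$ and $\varphi_u$ is left open. So is an exact graph condition for continuous algorithms with memory whose consensus value may be discontinuous.

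## References

[1] J. Yan, X. Li, Y. Mo, C. Wen. Resilient multi-dimensional consensus in adversarial environment. arXiv:2001.00937.

[2] D. Dolev, N. Lynch, S. Pinter, E. Stark, W. Weihl. Reaching approximate agreement in the presence of faults. *J. ACM*, 1986.

[3] H. LeBlanc, H. Zhang, X. Koutsoukos, S. Sundaram. Resilient asymptotic consensus in robust networks. *IEEE J. Sel. Areas Commun.*, 2013.

[4] N. Vaidya, L. Tseng, G. Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. *PODC*, 2012.

[5] L. Tseng, N. Vaidya. Exact Byzantine consensus in directed graphs. arXiv:1208.5075.

[6] D. Sakavalas, L. Tseng, N. Vaidya. Asynchronous Byzantine approximate consensus in directed networks. *PODC*, 2020.

[7] H. Mendes, M. Herlihy. Multidimensional approximate agreement in Byzantine asynchronous systems. *STOC*, 2013.

[8] N. Vaidya, V. Garg. Byzantine vector consensus in complete graphs. *PODC*, 2013.

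[9] N. Vaidya. Iterative Byzantine vector consensus in incomplete graphs. arXiv:1307.2483.

[10] K. Dutta, K. Pisula. Near-optimal centerpoints in polynomial time in the ambient dimension. arXiv:2611.24780.

[11] D. Melnyk. Faster convergence of multidimensional approximate agreement via smallest enclosing balls. arXiv:2609.01490.

[12] C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.*, 2018. arXiv:1801.00325.

[13] P. Shvartsman. Lipschitz selections of set-valued mappings and Helly's theorem. *J. Geom. Anal.*, 2002.

[14] M. Fischer, N. Lynch, M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distrib. Comput.*, 1986.

[15] B. Charron-Bost, M. Függer, T. Nowak. Multidimensional asymptotic consensus in dynamic networks. arXiv preprint, 2016.

[16] L. Lamport, R. Shostak, M. Pease. The Byzantine generals problem. *ACM Trans. Program. Lang. Syst.*, 1982.

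## Appendix A. Proof of Theorem 1

### Part I: Necessity of G1

This is the standard argument [5,14]. Suppose $A_1,A_2$ are disjoint and $A_c$ is closed modulo $T_0\cup T_c$. We construct executions $\sigma_0,\sigma_1,\sigma_2$ with faulty sets $T_0,T_1,T_2$. All benign agents start from $0$ in $\sigma_1$ and from $e_1$ in $\sigma_2$. In $\sigma_0$, the set $A_1$ starts from $0$ and $A_2$ from $e_1$.

Consider an agent that is faulty in exactly one of $\sigma_0,\sigma_c$. There, let it send to $A_c$ what it sends in the other execution. An agent faulty in both sends zeros to $A_c$. By induction on time, $A_c$ has the same histories in $\sigma_0$ and $\sigma_c$. Validity keeps $A_1$ at $0$ and $A_2$ at $e_1$, so agreement fails in $\sigma_0$.

### Part II: Necessity of G2

Assume G1, and suppose G2 fails for $(T_a)_{a\in\{0,1\}^d}$. Let $W^\tau_{ab}$ be the sets of Definition 4 for the sublist $I_\tau$. Call an agent *$\tau$-complete* if it lies in $W(I_{\tau'})$ for every $\tau'$ that begins with $\tau$, including $\tau$ itself.

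To specify an execution with faulty set $T_a$, we give the initial states in $S(T_a)$ and the faulty messages sent to $S(T_a)$. All other benign agents start from the state of a fixed member of $S(T_a)$ and receive zeros from faulty agents. They do not influence $S(T_a)$.

For $\ell=0,\dots,d$, we construct a string $\tau$ of length $\ell$, executions $\sigma_a$ with faulty sets $T_a$ for $a\in I_\tau$, and an affine function $\psi$ of the first $\ell$ entries, such that:

- (i) each agent of $W^\tau_{ab}$ has the same history in $\sigma_a$ and $\sigma_b$;
- (ii) all benign initial states lie in $\mathbb R^\ell\times\{0\}$;
- (iii) $\psi(\bar x)>0$, where $\bar x$ is the consensus value;
- (iv) if $v\in S(T_a)$ and $\psi(x^v(0))>0$ in $\sigma_a$, then $v$ is not $\tau$-complete.

Since $W^\tau_{ab}\neq\varnothing$, property (i) makes $\bar x$ the same in all $\sigma_a$.

For $\ell=0$, copy the fault-free execution with zero initial states and take $\psi\equiv1$. Then (iv) is the failure of G2. For $\ell=d$, every agent of $S(T_\tau)$ is $\tau$-complete. So (iv) gives $\psi\le0$ on $\Xi(0)$, and (iii) contradicts validity. It remains to pass from $\ell<d$ to $\ell+1$.

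*Choosing signs.* For each agent $v$, the relation $v\in W^\tau_{ab}$ is an equivalence on $\{a\in I_\tau:v\in S(T_a)\}$. On each class $J$, agent $v$ has a single initial state $x$. Call the class *active* if $\psi(x)>0$. To each active class we assign a bit $\beta$ such that
$$v\text{ is not }\tau\beta\text{-complete, or }J\cap I_{\tau\beta}=\varnothing.\tag{3}$$
This is immediate unless $v$ is both $\tau0$-complete and $\tau1$-complete. In that case each of $I_{\tau0},I_{\tau1}$ lies within one class, while (iv) gives $v\notin W(I_\tau)$. The classes are then exactly $I_{\tau0}$ and $I_{\tau1}$, so the second alternative can be met.

*Perturbing the executions.* On each active class, replace $x$ by $x+(-1)^\beta\epsilon\psi(x)e_{\ell+1}$. For any class $J$ at $v$ and any $w\in\mathcal N_v^+$, define the messages from $w$ to $v$ by induction on time.

- If $w\in T_a$ for all $a\in J$, keep the old messages.
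- Otherwise, by (W3), the indices $a\in J$ with $w\notin T_a$ lie in one class at $w$. So $w$ sends the same message in these executions. Let it also send that message in the remaining executions of $J$, where it is faulty.

The new executions satisfy (i). They equal the old ones at $\epsilon=0$, and every message is continuous in $\epsilon$. By strong continuity, we can fix $\epsilon>0$ with $\psi(\bar x)>0$.

*Choosing the next bit.* Let $\psi_\beta(x)=\psi(x)+(-1)^\beta x_{\ell+1}/\epsilon$. Since $\psi_0+\psi_1=2\psi$, some $\beta$ satisfies $\psi_\beta(\bar x)>0$. Among the initial states of the classes, $\psi_\beta$ is positive only on those of active classes with bit $\beta$. By (3), property (iv) holds for $\tau\beta$ and $\psi_\beta$. Property (i) holds because $W^{\tau\beta}_{ab}\subset W^\tau_{ab}$, and (ii) is clear. This completes the induction.

### Part III: A selection lemma

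Condition G2 only supplies estimates along a binary tree of depth $d$. We therefore need a version of the Finiteness Theorem with a weaker hypothesis. The induction by Helly's theorem is in the spirit of [13].

**Lemma 4.** *Let $\Gamma$ map a pseudometric space with finite distances to nonempty compact convex subsets of $\mathbb R^d$. Suppose that for every list $(\mu_a)_{a\in\{0,1\}^d}$ there are points $y_a\in\Gamma(\mu_a)$ with*
$$\operatorname{diam}\{y_a:a\in I_\tau\}\le\lambda\operatorname{diam}\{\mu_a:a\in I_\tau\}\quad\text{for all }\tau.$$
*Then $\Gamma$ has a Lipschitz selection.*

*Proof.* By the Finiteness Theorem, it suffices to treat $n\le2^d$ points with a uniform constant. Start from singletons and repeatedly merge the two clusters that contain the closest pair of points not yet joined. This gives a binary tree.

Let $h(\mu,\nu)$ be the diameter of the smallest cluster containing $\mu$ and $\nu$. For $\mu\ne\nu$, that cluster is connected by links of length at most $\operatorname{dist}(\mu,\nu)$. Hence $h(\mu,\nu)\le n\operatorname{dist}(\mu,\nu)$.

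Call a selection *$\kappa$-good* if $\|y_\mu-y_\nu\|\le\kappa h(\mu,\nu)$ for all $\mu,\nu$ in its domain. We show by induction that every set $\Lambda$ of leaves has a $2^{|\Lambda|}\lambda$-good selection. Consider the tree induced by $\Lambda$, with one-child nodes suppressed.

If its depth is at most $d$, repeat leaves to obtain a complete tree of depth $d$. Apply the hypothesis and keep one value for each original leaf.

Otherwise, take $d+1$ consecutive internal nodes descending from the root. The subtrees hanging from them partition $\Lambda$ into $\Lambda_1,\dots,\Lambda_{d+2}$, listed from the top. There are numbers $h_1\ge\dots\ge h_{d+1}=h_{d+2}$ such that
$$h(\mu,\nu)\le h_\alpha\quad\text{for }\mu\in\Lambda_\alpha,\ \nu\in\Lambda_{\alpha'},\ \alpha\le\alpha',$$
with equality if $\alpha<\alpha'$.

Put $\kappa=2^{|\Lambda|-1}\lambda$. Let $P_\alpha$ be the set of points $y$ such that some $\kappa$-good selection on $\Lambda_\alpha$ has all its values within $\kappa h_\alpha$ of $y$. This set is convex.

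Any $d+1$ of the sets $P_\alpha$ meet. Indeed, the union of the corresponding $\Lambda_\alpha$ has a $\kappa$-good selection by induction. Its value at any leaf of the last of these $\Lambda_\alpha$ is a common point. By Helly's theorem, all $P_\alpha$ have a common point. The selections associated with it combine into a $2\kappa$-good selection on $\Lambda$. ∎

### Part IV: Performance of Algorithm 1

Assume G1 and G2. For benign $i,j$, and walks of length at most $K$, the values of Step 2 have three properties.

(a) $\eta_i(\mathcal F)=0$, and $y_i^{\mathcal F}(v)=x^v(0)$ for $v\in S(\mathcal F)$. This holds because an $\mathcal F$-route to $i$ contains only benign agents.

(b) If $p'$ extends $p$ by one edge and both end in $S(T)$, then $\|y_i^T(p')-y_i^T(p)\|_\infty\le\eta_i(T)$. Indeed, both values lie in $Z_i^T(p)$.

(c) If $p$ ends in $S(T,T')$, then $\|y_i^T(p)-y_j^{T'}(p)\|_\infty\le\eta_i(T)+\eta_j(T')$.

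To prove (c), use G1 to choose $w\in S(T,\mathcal F)\cap S(T',\mathcal F)$. Let $q$ be a path from the end of $p$ to $w$ that avoids $T\cup T'$. By Lemma 1, $w$ has a path to $i$ avoiding $(T\setminus\{i\})\cup\mathcal F$, and a path to $j$ avoiding $(T'\setminus\{j\})\cup\mathcal F$. Both relay $z(pq)$ faithfully. So $z(pq)\in Z_i^T(p)\cap Z_j^{T'}(p)$, which gives (c).

*Estimates at witnesses.* For each $T$, let $y^T$ and $\eta(T)$ be the data of a benign agent that minimizes $\eta_i(T)$. Take a list $(T_a)_{a\in I}$ with $|I|\le2^d$, and put $E=\max_a\eta(T_a)$.

The sets $W_{ab}$ arise from (W1) by at most $K$ insertions of single agents through (W2) and (W3). We claim that if $v\in W_{ab}$ after $t$ insertions, then every walk $p$ of length at most $K-t$ ending at $v$ satisfies
$$\|y^{T_a}(p)-y^{T_b}(p)\|_\infty\le3^{t+1}E.\tag{4}$$
For $t=0$ this follows from (c). For an insertion by (W2), the triangle inequality gives the bound $2\cdot3^tE$. For an insertion by (W3), extend $p$ by the edge used in the rule and apply (b) twice, which gives $3^tE+2E$. This proves (4).

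*The epochs.* Fix a scalar entry. Each interval formed by a benign agent contains its own value, and the interval for $\mathcal F$ lies in the current benign range.

The interval of $i$ for $T$ and that of $j$ for $T'$ both contain the value of an agent in $S(T,\mathcal F)\cap S(T',\mathcal F)$. Pairwise intersecting intervals have a common point, so the intersections formed by $i$ and $j$ meet. Their midpoints therefore differ by at most half the range, as in the midpoint algorithm (see [15]).

Thus the benign ranges are nested and at least halve in every epoch, and all $\xi^i$ converge exponentially to a common $\bar\xi$. The initial ranges depend continuously on finitely many entries of the execution. So the convergence is locally uniform, and $\bar\xi$ is continuous in the execution.

*An invariant.* For a vector $\xi$, let $c_\xi(T,v)$ be the center of the box with the corners indexed by $(T,v)$. Let $r_\xi(T)$ be half the largest $\ell_\infty$-distance between such corners, over $v\in S(T)$. Both are 1-Lipschitz in the $\ell_\infty$ norm.

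By (c) with $T'=T$, the box of each benign agent in Step 3 contains $y^T(v)+[-\eta(T),\eta(T)]^d$. The epochs preserve this, since every entry stays in its benign range. Hence each vector $\xi$ ever held by a benign agent satisfies
$$\eta(T)\le r_\xi(T),\qquad\|c_\xi(T,v)-y^T(v)\|_\infty\le r_\xi(T).$$
With $C=3^{K+1}+2$, inequality (4) now gives
$$\|c_\xi(T_a,v)-c_\xi(T_b,v)\|_\infty\le C\max_{a'\in I}r_\xi(T_{a'})\tag{5}$$
for every list with $|I|\le2^d$, all $a,b\in I$ and all $v\in W(I)$. Call $\xi$ *coherent* if it has this property. By (a), the vectors of benign agents also satisfy $r_\xi(\mathcal F)=0$ and $c_\xi(\mathcal F,v)=x^v(0)$ at all times.

*The map $f$.* Consider all pairs $(\xi,T)$ with $\xi$ coherent and $r_\xi(T)=0$. Give them the distance $\|\xi-\xi'\|_\infty$, and let
$$\Gamma(\xi,T)=\operatorname{Conv}\{c_\xi(T,v):v\in S(T)\}.$$
Given pairs $(\xi_a,T_a)_{a\in\{0,1\}^d}$, take the agent $v$ provided by G2 and put $y_a=c_{\xi_a}(T_a,v)$.

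Let $a,b\in I_\tau$, and let $\Delta$ be the diameter of $\{\xi_{a'}:a'\in I_\tau\}$. Then $r_{\xi_a}(T_{a'})\le\Delta$ for all $a'\in I_\tau$. Applying (5) to $\xi_a$ and $I_\tau$ gives $\|y_a-y_b\|_\infty\le(C+1)\Delta$.

By Lemma 4, $\Gamma$ has a Lipschitz selection. It depends only on $\xi$, since pairs with the same $\xi$ are at distance zero. Extend it entrywise, by McShane's formula, to a Lipschitz map $f$ defined for all $\xi$.

Every benign agent then has $f(\xi^i)\in\Gamma(\xi^i,\mathcal F)\subset\Xi(0)$, which is validity. The states converge exponentially to $f(\bar\xi)$, which is continuous in the execution. All operations of Algorithm 1 are continuous, so the proof is complete. ∎

## Appendix B. Proof of Theorem 2

### Part I: Necessity

Suppose G3 fails for $T,\mathcal V_1,\mathcal V_2$. Let $\mathcal F=T$. Start $\mathcal V_2$ at $e_1$ and all other benign agents at $0$. The faulty agents always send $0$ to $\mathcal V_1$ and $e_1$ to $\mathcal V_2$. By validity, all benign states stay in the segment $[0,e_1]$.

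An agent $i\in\mathcal V_1$ has at most $sF$ in-neighbors outside $\mathcal V_1\cup T$. Let $g$ be its update as a function of their values, with all other arguments equal to $0$. Then $g$ satisfies (1). To see this, apply validity to the first step of an execution in which these neighbors report $Z$, all other agents start from $0$, and $S$ is faulty.

By Lemma 2 and induction on time, $\mathcal V_1$ stays at $0$. Taking $e_1$ as the origin shows in the same way that $\mathcal V_2$ stays at $e_1$. Hence agreement fails.

### Part II: Validity and the Lipschitz bound

Let $h>0$. By Lemma 3, the value of $\varphi_u$ in (2) is a convex combination of the points $z_j/u^Tz_j$ with $j\in J$ benign. So $g_{u,J}$ is a nonnegative combination of benign offsets with total weight at most $h^2/R^2\le1$. Thus $x^i(k)+g_{u,J}\in\Xi(k)$, and $\Xi(k+1)\subset\Xi(k)$.

On the convex region $h>0$ we have $\|\varphi_u\|\le R/h$. The local Lipschitz constants of $z_j/u^Tz_j$ and $h^3/R^2$ are at most $2R/h^2$ and $5h^2/R^2$, respectively. So $g_{u,J}$ is $(5+2\gamma_{d-1})$-Lipschitz on this region. Since $\|g_{u,J}\|\le h$ there and $h$ is 1-Lipschitz, the extension by zero has the same constant. Averaging preserves it, so the update is $(6+2\gamma_{d-1})$-Lipschitz.

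### Part III: Agreement

We adapt the level-set argument of [3,1]. Let $\Delta>0$ be the largest range of an entry of the benign states at time $k$. Fix $\ell$ and an interval $[M-\Delta,M]$ containing their $\ell$-th entries. Put $\theta(x)=(M-x_\ell)/\Delta$, which lies in $[0,1]$ on $\Xi(k)$.

Each term of the average in Step 3 has weight at least $\omega=1/(2d\,2^N)$. Let $\epsilon_0=1/2$ and $\epsilon_{t+1}=\omega\epsilon_t^3/(16d)$. Define disjoint sets of benign agents by
$$\mathcal V_1(t)=\{i:\theta(x^i(k+t))<\epsilon_t\},\qquad\mathcal V_2(t)=\{i:1-\theta(x^i(k+t))<\epsilon_t\}.$$
An update retains at least half of $\theta$ and half of $1-\theta$. So neither set gains agents.

Suppose both sets are nonempty. By G3 and symmetry, assume that some $i\in\mathcal V_1(t)$ has a set $J$ of $m$ benign in-neighbors outside $\mathcal V_1(t)$.

- If $\theta(x^i)\ge\epsilon_t/2$, its next value is at least $\epsilon_t/4\ge\epsilon_{t+1}$.
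- Otherwise, for $u=-e_\ell$ we have $h\ge\epsilon_t\Delta/2$ and $R\le\sqrt d\,\Delta$. Since $u^Tg_{u,J}=h^3/R^2$, it follows that $\theta(x^i+g_{u,J})\ge\epsilon_t^3/(8d)$. This point has weight at least $\omega/2$ in the update, so the next value of $\theta(x^i)$ is at least $\epsilon_{t+1}$.

In both cases $i$ leaves its set. One of the sets is therefore empty at $t=N$, and the range of the $\ell$-th entries is then at most $(1-\epsilon_N)\Delta$. This holds for every $\ell$. Since the hulls are nested, the states converge exponentially to a common point. ∎

## Appendix C. Proof of Theorem 3

An agent with $(s+1)F+1$ in-neighbors outside its set has at least $sF+1$ benign ones there. So G3 holds, and part 1 follows from Theorem 2. For part 2, put $r=(s+1)F$ and note that $s\ge2$.

### Part I: The network

A *type* $\pi$ consists of one or two disjoint nonempty proper subsets of $\{1,\dots,2s\}$, called *blocks*, whose union $[\pi]$ has at least $s$ elements. If $|[\pi]|>s$ and $j\in[\pi]$, let $\pi-j$ be the type obtained by deleting $j$ and dropping a block that becomes empty.

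For each type $\pi$, create a complete digraph $C_\pi$ on $2r$ agents. For each $j\notin[\pi]$, create a set $L_{\pi,j}$ of $F$ agents that hear all of $C_\pi$. All these agents are said to have type $\pi$. Add the following edges:

- If $|[\pi]|>s$, each agent of $C_\pi$ hears all of $L_{\pi-j,j}$, for every $j\in[\pi]$.
- If $|[\pi]|=s$, each agent of $C_\pi$ hears all of $C_{\pi'}$, for every $\pi'\ne\pi$ having a block that contains $[\pi]$.

Each set $T_j=\bigcup_\pi L_{\pi,j}$ is $F$-local, since every agent hears at most one of its parts.

### Part II: Robustness

Let $A$ be a nonempty set whose agents all have fewer than $r$ in-neighbors outside $A$. Say that $A$ *owns* $\pi$ if it contains more than $r$ agents of $C_\pi$. If an agent of $A$ hears all agents of $C_\pi$ other than itself, then $A$ owns $\pi$. In particular, $A$ owns the type of each of its agents.

Suppose $A$ owns $\pi$ and $|[\pi]|>s$. An agent of $A\cap C_\pi$ hears at least $r$ agents in the sets $L_{\pi-j,j}$. One of them lies in $A$, so $A$ owns some $\pi-j$. Repeating this, $A$ owns a type whose union $J$ has exactly $s$ elements. It then owns every type having a block that contains $J$.

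Let $A'$ be another such set, with corresponding $J'$. If $J\cap J'\neq\varnothing$, both sets own the type $\{J\cup J'\}$. Otherwise both own $\{J,J'\}$. Two sets that own the same type intersect. Hence the network is $r$-robust.

### Part III: Impossibility

Suppose a continuous algorithm achieves resilient consensus on this network. We run it on a larger network, which has a copy $(v,J)$ of each agent $v$ for each block $J$ of its type.

If $v$ hears an agent $w$ of type $\pi'$, let $(v,J)$ hear one copy $(w,J')$ with $J'\supset J\cap[\pi']$. Such a block exists for each kind of edge in Part I. For each block $J$, fix a label $c(J)\notin J$, and start $(v,J)$ from $p_{c(J)}$. Here $p_1,\dots,p_{2s}\in\mathbb R^d$ are parameters. Every state at every time is a continuous function of them.

Fix a label $j$, and consider the agents whose type contains $j$ in a block. Each has exactly one copy whose block contains $j$, and none lies in $T_j$. Every in-neighbor of such an agent either lies in $T_j$ or is heard through its own copy whose block contains $j$.

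These copies therefore behave as in an execution with faulty set $T_j$, in which the remaining benign agents start from some $p_c$ with $c\neq j$. Consequently:

- (A) for every $j\in J$, the state of $(v,J)$ always lies in $\operatorname{Conv}\{p_c:c\ne j\}$;
- (B) copies whose blocks intersect converge to the same limit.

Let $J_0=\{1,\dots,s\}$ and $J_1=\{s+1,\dots,2s\}$. Set $p_c=e_1$ for $c\in J_0$ and $p_c=0$ for $c\in J_1$.

Regard the state of a copy with block $J_0$, at any fixed time, as a function of $(p_c)_{c\in J_0}$ with the other parameters equal to $0$. By (A), it satisfies the hypothesis of Lemma 2 with $n=s$ and $F=1$. So this copy stays at $0$. By symmetry, a copy with block $J_1$ stays at $e_1$.

Since $s\ge2$, the set $\{1,\dots,s+1\}$ is a proper subset of the labels and hence a block of some type. It meets both $J_0$ and $J_1$. By (B), the two limits coincide, which is a contradiction. ∎
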